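# SHAPE OPTIMIZATION IN CONTACT PROBLEMS WHEN THE SLOPE BOUND TENDS TO INFINITY

Claude

*Autonomous unpublished manuscript*

*Summary.* The total potential energy of a plane, homogeneous, isotropic body on a rigid frictionless foundation is minimized over contact shapes of given volume and slope at most $M$. The body is loaded on its upper side only, and the ends of the shape are fixed at the top of the design layer. We assume a nondegeneracy condition, which holds for small loads when the gap volume is small enough to force contact. As $M\to\infty$, optimal shapes converge to the unique solution of a convex problem, whose contact pressure is exactly constant wherever the gap is positive. The minimal energy exceeds its limit by $(\mathscr K+o(1))M^{-1/2}$ with an explicit $\mathscr K>0$. Optimal shapes are combs with of the order of $M^{1/2}$ notches, and we compute the density of the notches.

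## 1. INTRODUCTION

We study the design problem of Haslinger, Neittaanmäki and Tiihonen [9]. The contact boundary of an elastic body is the graph of a function $\alpha$, chosen to minimize the total potential energy at equilibrium. Their existence and convergence proofs rest on a bound $|\alpha'|\le M$. They penalize the state inequality, and they observe in computations that the optimal contact stress is constant.

We ask what happens when the slope bound is relaxed. The answer, under the assumptions of Chapter 2 and hypothesis (H) of Chapter 3, involves both of the other features of [9]. The body cuts itself into thin teeth, which act as springs. The limit is therefore a *penalized* contact problem, in which the length of the teeth sets the penalty parameter. This problem is convex in the state and the design together, and its pressure is *exactly constant* where the optimal gap is positive. We also find the next term of the minimal energy, with its sharp constant, and the asymptotic number of notches of every optimal shape. In particular, there is no optimal Lipschitz shape without a slope bound.

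Chapter 3 solves the limit problem and Chapter 4 states the main theorem. Chapter 5 treats the boundary layer at the roots of the teeth, where we prove that no periodic array of cracks has less energy than the equally spaced one of the same density. Chapters 6 and 7 contain the upper and lower bounds.

The energy criterion goes back to Benedict and Taylor [1]. Klarbring [13] obtained constant contact forces when only the gap varies and the body is fixed. Klarbring and Haslinger [14] explained why they are almost constant when the domain varies. Existence for fixed $M$ is proved in [8]. I know of no earlier treatment of the limit $M\to\infty$ for this problem.

Several ingredients have precedents elsewhere. Unrestricted slopes produce ribs in optimal plates [4] and vertical cuts in strained films [3]. Prescribed periodic combs are homogenized in [2] and, for a scalar Signorini problem, in [12]. The balance behind the exponent $1/2$ is that of the unbranched laminates of Kohn and Müller [15]. Giuliani and Müller [6] proved periodicity in a scalar model of that kind, and [7] gives scaling laws for films. Jagla [11] argued for the equal spacing of parallel cracks on physical and numerical grounds. The *equally spaced* cell problem is equivalent to Stokes flow across a row of plates, solved in [10, 16], and our number $2\kappa\approx0.0886$ is the slip coefficient found there.

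## 2. THE OPTIMAL SHAPE DESIGN PROBLEM

Let $I=(a,b)$, $0<h<\gamma$ and $0<G<h|I|$. Put
$$\Omega(\alpha)=\{x:\ x_1\in I,\ \alpha(x_1)<x_2<\gamma\},$$
$$\mathscr U_M=\Big\{\alpha\in C^{0,1}(\bar I):\ 0\le\alpha\le h,\ \ \alpha(a)=\alpha(b)=h,\ \ |\alpha'|\le M,\ \ \int_I\alpha=G\Big\}.$$
This is the admissible set of [9] with $C_0=h$, $C_1=M$ and both end values equal to $C_0$, as in Example 7.1 there. Every $\Omega(\alpha)$ contains the rectangle $\Omega(h)$, whose lower side we call $\Sigma$.

Each vertical side is either clamped or free, and at least one is clamped. A traction $P\in (L^2)^2$ acts on the upper side, with work $L(u)$. There is no body force. The stress $\tau=\tau(u)$ and the strain $\varepsilon=\varepsilon(u)$ are related by
$$E\varepsilon_{11}=\tau_{11}-\nu\tau_{22},\qquad E\varepsilon_{22}=\tau_{22}-\nu\tau_{11},\qquad E\varepsilon_{12}=(1+\nu)\tau_{12},$$
where $E>0$ and $0<\nu<1$. This covers plane stress and, after the usual change of constants, plane strain. The energy density is $W(\varepsilon)=\frac12\tau:\varepsilon$, and its conjugate is
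$$W^*(\tau)=\big(|\tau|^2-2\nu\det\tau\big)/(2E).$$

We write $u[\alpha](x_1)=u(x_1,\alpha(x_1))$ for traces, and $t^\pm=\max(\pm t,0)$. Let $V(\alpha)$ consist of the fields in $(H^1(\Omega(\alpha)))^2$ that vanish on the clamped sides. Set
$$K(\alpha)=\{u\in V(\alpha):u_2[\alpha]+\alpha\ge0\},\qquad \mathscr E(u,\alpha)=\int_{\Omega(\alpha)}W(\varepsilon(u))\,dx-L(u).$$

**Problem $(\mathbb P_M)$.** *Minimize $\mathscr E(u,\alpha)$ over $\alpha\in\mathscr U_M$ and $u\in K(\alpha)$.*

For large $M$ the set $\mathscr U_M$ is nonempty, and a solution exists [8]. We denote the minimum by $\mathscr E_M$.

**Problem $(\mathbb P_\infty)$.** *Minimize*
$$\mathscr F(u,\alpha)=\mathscr E(u,h)+\frac E2\int_I\frac{\big((u_2[h]+\alpha)^-\big)^2}{h-\alpha}\,dx_1$$
*over $u\in V(h)$ and measurable $\alpha$ with $0\le\alpha\le h$ and $\int_I\alpha=G$.*

Here $0/0=0$. The last term is a quadratic penalty with parameter $(h-\alpha)/E$. Since $(t,l)\mapsto(t^-)^2/l$ is convex, $\mathscr F$ is convex in the pair $(u,\alpha)$.

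## 3. SOLVABILITY OF PROBLEM $(\mathbb P_\infty)$

For $0\le q<E$ let $u^q\in V(h)$ solve
$$\int_{\Omega(h)}\tau(u^q):\varepsilon(v)\,dx=L(v)+\int_Ip^q\,v_2[h]\,dx_1\quad\forall v\in V(h),\tag{3.1}$$
where $p^q=\min\{q,\ E(u^q_2[h])^-/h\}$. This is the Euler equation of a strictly convex coercive functional, so it has exactly one solution. Put
$$\alpha^q=\frac{\big((u_2^q[h])^--qh/E\big)^+}{1-q/E}.$$
Our hypothesis is the following.

**(H)** *There is $q\in(0,E)$ such that $\int_I\alpha^q=G$ and $u_2^q[h]>-h$ on $\bar I$.*

It expresses that the limit body presses on the foundation while $\Sigma$ stays above it. Note that $u^0$ is the displacement of the unsupported rectangle.

**Lemma 3.1.** (i) *We have $u^q[h]\in (H^1(I))^2$, and the map $x_2\mapsto\varepsilon(u^q)(\cdot,x_2)$ is continuous into $L^2(I)$ at $x_2=h$.*

(ii) *There is $P_0>0$, independent of $P$ and $G$, such that* (H) *holds whenever $\|P\|_{L^2}<P_0$ and $0<G<\int_I(u_2^0[h])^-$.*

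*Proof.* We use the following theorem of Nicaise [17]. Consider the Lamé system in a polygon, with body force in $L^2$ and tractions in $H^{1/2}$ on each unclamped side. If clamped and unclamped sides meet at angles less than $\pi$, then the weak solution lies in $H^{3/2+\iota}$ for some $\iota>0$.

Testing (3.1) with $u^q$ gives $\|u^q\|_{H^1}\le C\|P\|$. Hence $\|p^q\|_{H^{1/2}}\le C\|P\|$, uniformly in $q$. Apply the theorem to $u^q$ multiplied by a cut-off in $x_2$ that vanishes near the upper side. This gives (i), and also $\sup|u^q[h]|\le C\|P\|$.

Take $P_0=h/C$ with this last constant. Then $u_2^q[h]>-h$ for all $q$, and $\alpha^q=0$ for $q$ near $E$. By monotonicity of (3.1), $q\mapsto u^q$ is Lipschitz into $H^1$. Since $\alpha^0=(u_2^0[h])^-$, the intermediate value theorem gives (ii). □

From now on we assume (H). We write $u^*,\alpha^*,p$ for $u^q,\alpha^q,p^q$, and put
$$d=u_2^*[h],\qquad \ell=h-\alpha^*,\qquad g(t)=t-\frac{t^2}{2E},\qquad \lambda=g(q),\qquad \mu=\lambda-\frac{p^2}{2E}.$$
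The functions $p$ and $\alpha^*$ are Lipschitz functions of $d$. We have $\min\ell>0$ and $\mu\ge q(1-q/E)>0$. The definitions give
$$\alpha^*+d+p\ell/E=d^+,\qquad pd^+=0,\qquad g(p)\le\lambda,\qquad(\lambda-g(p))\alpha^*=0.\tag{3.2}$$

**Theorem 3.2.** *Under* (H), *the pair $(u^*,\alpha^*)$ is the unique solution of $(\mathbb P_\infty)$. Its contact pressure $E(d+\alpha^*)^-/\ell$ is $p$. It equals the constant $q$ on $\{\alpha^*>0\}$ and does not exceed $q$ elsewhere. The minimum is*
$$\mathscr E_\infty=-\int_{\Omega(h)}W(\varepsilon(u^*))\,dx-\frac h{2E}\int_Ip^2\,dx_1-\lambda G.$$

*Proof.* The statements about the pressure follow from (3.2) and the definition of $p$. For $l\ge0$ we have
$$E(t^-)^2/(2l)\ge-pt-lp^2/(2E).$$
For $l>0$, equality holds exactly when $pl=Et^-$. Taking $t=u_2[h]+\alpha$ and $l=h-\alpha$, and using (3.1), we obtain
$$\mathscr F(u,\alpha)\ge\mathscr E_\infty+\int_{\Omega(h)}W(\varepsilon(u-u^*))\,dx+\int_I(\lambda-g(p))\alpha\,dx_1 .$$
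By (3.2), $\mathscr F(u^*,\alpha^*)=\mathscr E_\infty$. Any minimizer therefore has $u=u^*$, and $\alpha=0$ where $p<q$. Where $p=q$, equality excludes $\alpha=h$ because $d+h>0$. It then requires $q(h-\alpha)=E(d+\alpha)^-$, which means $\alpha=\alpha^*$. □

Let $\sigma^*=\tau(u^*)$ in $\Omega(h)$ and $\sigma^*=\operatorname{diag}(0,-p(x_1))$ for $x_2<h$. Let $e^*$ be the corresponding strain. This stress is in equilibrium in *every* design: (3.1) and integration in $x_2$ give
$$\int_{\Omega(\alpha)}\sigma^*:\varepsilon(v)\,dx=L(v)+\int_Ip\,v_2[\alpha]\,dx_1\quad\forall v\in V(\alpha).\tag{3.3}$$
This leads to an identity of Prager–Synge type [18].

**Lemma 3.3.** *For $\alpha\in\mathscr U_M$ and $u\in V(\alpha)$ put*
$$Q=\int_{\Omega(\alpha)}W(\varepsilon(u)-e^*)\,dx,\qquad k=p\,(u_2[\alpha]+\alpha)+(\lambda-g(p))\alpha,$$
$$z=u_2[\alpha]-d-\frac pE(h-\alpha)=(u-u^*)_2[h]-\int_\alpha^h(\varepsilon(u)-e^*)_{22}\,dx_2.\tag{3.4}$$
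*Then*
$$\mathscr E(u,\alpha)-\mathscr E_\infty=Q+\int_Ik\,dx_1,\tag{3.5}$$
$$u_2[\alpha]+\alpha=d^++(1-p/E)(\alpha-\alpha^*)+z,\qquad k=\mu(\alpha-\alpha^*)+pz.\tag{3.6}$$
*If $u\in K(\alpha)$, then $k\ge0$ and, with $C$ independent of $M$, $\alpha$ and $u$,*
$$(\alpha-\alpha^*)^2\le C(k+z^2),\qquad\|u-u^*\|_{H^1(\Omega(h))}^2+\|z\|_{L^2(I)}^2\le CQ.\tag{3.7}$$

*Proof.* Write $W(\varepsilon)=W(\varepsilon-e^*)+\sigma^*:\varepsilon-W(e^*)$. Use (3.3), and $W(e^*)=p^2/(2E)$ below $\Sigma$. This gives (3.5). The formulas (3.6) follow from (3.2).

If $u\in K(\alpha)$, both terms in the definition of $k$ are nonnegative. Hence $\mu|\alpha-\alpha^*|\le k+q|z|$. Multiplying by $|\alpha-\alpha^*|\le h$ gives the first estimate in (3.7). The second follows from Korn's inequality in $\Omega(h)$ and (3.4). □

Let $e^+$ and $e^-$ be the traces of $e^*$ on $\Sigma$ from above and from below. Let $s=\tau_{11}(u^*)|_\Sigma\in L^2(I)$ be the tangential stress. Hooke's law gives
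$$e^+_{11}=(s+\nu p)/E,\qquad e^-_{11}=\nu p/E.\tag{3.8}$$
So $e^*$ is not a compatible strain where $s\ne0$. This is the cause of the notches.

**Lemma 3.4.** *The function $s$ does not vanish identically.*

*Proof.* The classical Flamant solution for the half-plane $x_2>h$, loaded by the pressure $p$ on $I$, has $\tau_{11}=\tau_{22}=-p$ on $\Sigma$. Its difference from $u^*$ is traction free on $\Sigma$, hence real analytic up to $\Sigma$. Thus $s+p$ is analytic in $I$.

Suppose $s\equiv0$. Then $p$ is analytic and equals $q$ on the nonempty open set $\{\alpha^*>0\}$, so $p\equiv q$. But $p$ is continuous on $\bar I$ and vanishes at a clamped end. □

## 4. THE RELATION BETWEEN $(\mathbb P_M)$ AND $(\mathbb P_\infty)$

Define
$$\kappa=\frac1{2\pi}\int_0^\infty\log\frac{t\,(t+\sinh t)}{4(\cosh t-1)}\,\frac{dt}{t^2}\approx0.0443,\tag{4.1}$$
$$A=\frac{\kappa s^2}E,\qquad B=\mu\ell^2,\qquad \rho=\sqrt{A/B},\qquad\mathscr K=2\int_I\sqrt{AB}\,dx_1 .$$

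Fix any levels $\max\alpha^*<h_1<h_2<h$. A *notch* of $\alpha$ is a component of $\{x_1\in\bar I:\alpha>h_1\}$ on which $\alpha$ reaches $h_2$. Let $N(\alpha,J)$ be the number of notches contained in an open interval $J\subset I$.

For a solution $(u_M,\alpha_M)$ of $(\mathbb P_M)$, the contact force $T_M$ per unit of $x_1$ is defined by
$$\langle T_M,\zeta\rangle=\int_{\Omega(\alpha_M)}\tau(u_M):\varepsilon(v)\,dx-L(v),\qquad v=(0,\zeta(x_1)),\quad\zeta\in H^1_0(I).$$

**Theorem 4.1.** *In the setting of Chapter 2 assume* (H). *Let $(u_M,\alpha_M)$ be any solutions of $(\mathbb P_M)$. Then, as $M\to\infty$:*

(i) $\mathscr E_M=\mathscr E_\infty+\mathscr K M^{-1/2}+o(M^{-1/2})$, *and* $\mathscr K>0$;

(ii) $\|\alpha_M-\alpha^*\|_{L^2(I)}+\|\tau(u_M)-\sigma^*\|_{L^2(\Omega(\alpha_M))}+\|T_M-p\|_{H^{-1}(I)}=O(M^{-1/4})$;

(iii) $M^{-1/2}N(\alpha_M,J)\to\int_J\rho\,dx_1$ *for every open interval $J\subset I$.*

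*Moreover, the infimum of the energy over $\bigcup_M\mathscr U_M$ is $\mathscr E_\infty$, and it is not attained.*

The formulas have a simple meaning. Teeth of width $w$ cost $Aw$ per unit length at their roots. Each notch removes an area $\ell^2/M$ at the price $\mu$, which costs $B/(Mw)$ per unit length. The sum is least for $w=M^{-1/2}/\rho$.

The theorem is asymptotic and says nothing about the small slope bounds used in the computations of [9]. As in [9], the model ignores self-contact and buckling.

We write $\delta=M^{-1/2}$ throughout. The proof rests on two lemmas, proved in Chapters 6 and 7.

**Lemma 4.2.** $\limsup_{M\to\infty}(\mathscr E_M-\mathscr E_\infty)/\delta\le\mathscr K$.

**Lemma 4.3.** *There is $c_0\in(0,\min B)$ with the following property. Let $\alpha_M\in\mathscr U_M$ and $u_M\in K(\alpha_M)$ satisfy $D_M:=\mathscr E(u_M,\alpha_M)-\mathscr E_\infty=O(\delta)$. Then for every open interval $J_0\subset I$ and every $|\beta|\le c_0$,*
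$$\liminf_{M\to\infty}\Big(\frac{D_M}\delta-\beta\delta N(\alpha_M,J_0)\Big)\ge2\int_I\sqrt{A\,(B-\beta\mathbf 1_{J_0})}\,dx_1 .$$

*Proof of Theorem 4.1.* Lemma 4.2, Lemma 4.3 with $\beta=0$, and Lemma 3.4 give (i). Assertion (ii) follows from (i), (3.5), (3.7) and (3.3). By (i) and Lemma 4.3,
$$\limsup_{M\to\infty}\ \beta\delta N(\alpha_M,J)\le2\int_J\sqrt A\,\big(\sqrt B-\sqrt{B-\beta}\big)\,dx_1 .$$
Divide by $|\beta|$ and let $\beta\to0$ from either side. This gives (iii). Finally, $\mathscr E_M$ is nonincreasing, tends to $\mathscr E_\infty$, and exceeds $\mathscr E_\infty$ for all large $M$. □

## 5. THE BOUNDARY LAYER AT THE ROOTS

The Airy stress $\operatorname{Ai}\phi$ of a function $\phi$ has components $\sigma_{11}=\phi_{,22}$, $\sigma_{22}=\phi_{,11}$ and $\sigma_{12}=-\phi_{,12}$. For $w>0$ put $Y_w=(0,w)\times\mathbb R$ and
$$\Pi_w(\phi)=\int_0^w\phi_{,2}(y_1,0)\,dy_1-\frac12\int_{Y_w}|D^2\phi|^2\,dy .$$

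Let $X$ be the space of $\phi\in H^2_{\rm loc}(\mathbb R^2)$ that are 1-periodic in $y_1$, have $D^2\phi\in L^2(Y_1)$, and vanish with their gradient on the cracks $\mathbb Z\times(-\infty,0)$. We give it the norm $\|D^2\phi\|_{L^2(Y_1)}$, for which $\Pi_1$ is continuous.

Functions with bounded support in $y_2$ are dense in $X$. To see this, cut off, using Poincaré's inequality at $-\infty$ and Hardy's inequality at $+\infty$. Consequently $\int_{Y_1}\det D^2\phi=0$ on $X$, and
$$\int W^*(\operatorname{Ai}\phi)=\frac1{2E}\int|D^2\phi|^2.\tag{5.1}$$
The same formula holds for compactly supported $\phi\in H^2(\mathbb R^2)$.

For $f\in C_0^\infty(0,\infty)$, extended by zero, let
$$\Psi_f(w)=\sup\{\Pi_w(\phi):\ \phi-f(y_2)\in H^2_0(Y_w)\}.$$

**Lemma 5.1.** *Each $\Psi_f$ is convex and satisfies $\Psi_f(w)\le\kappa w^2$. Moreover, $\sup_X\Pi_1=\sup_f\Psi_f(1)=\kappa$.*

*Proof.* Take the Fourier transform in $y_2$, with kernel $e^{-i\xi y_2}$, and put $\psi=\hat\phi+i\xi^{-3}$. Completing the square gives
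$$\Pi_w(\phi)=\frac1{4\pi}\int_{\mathbb R}\Big(\frac w{\xi^2}-\int_0^w\big(|\psi''|^2+2\xi^2|\psi'|^2+\xi^4|\psi|^2\big)\,dy_1\Big)d\xi .$$
At both ends of $(0,w)$ we have $\psi=\hat f+i\xi^{-3}$ and $\psi'=0$. The inner integral is minimized by a combination of $\cosh\xi x$ and $x\sinh\xi x$, where $x=y_1-w/2$. Evaluating it, we find
$$\Psi_f(w)=\frac1{4\pi}\int_{\mathbb R}\Big(\frac w{\xi^2}-|\xi|^3S(|\xi|w)\,\big|\hat f+i\xi^{-3}\big|^2\Big)d\xi,\qquad S(t)=\frac{4(\cosh t-1)}{t+\sinh t}.\tag{5.2}$$
The integral converges, since $S$ is bounded and $S(t)=t+O(t^5)$. Now
$$S'(t)=\frac{4r}{(1+r)^2},\qquad r=\frac{\sinh t}t .$$
As $r\ge1$ increases with $t$, the function $S$ is concave. Hence $\Psi_f$ is convex.

A competitor for $\Psi_f(w)$, extended periodically and rescaled as $w^{-2}\phi(wy)$, belongs to $X$. Thus $\Psi_f(w)\le w^2\sup_X\Pi_1$.

Conversely, take $\phi\in X$ with bounded support in $y_2$. Replacing it by its even part in $y_1$ does not decrease $\Pi_1$, and makes $\phi_{,1}=0$ on $\mathbb Z\times\mathbb R$. A small upward shift and mollification in $y_2$ then give $\phi(0,\cdot)\in C_0^\infty(0,\infty)$. So $\sup_X\Pi_1=\sup_f\Psi_f(1)$. This number is $\kappa$ by Lemma A of the Appendix. □

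*Remark.* Consider a periodic array of cracks with gaps $w_1,\dots,w_n$ of mean 1. Functions with the same trace $f$ can be glued across the gaps. The dual energy of one period is therefore at least
$$\sup_f\sum_j\Psi_f(w_j)\ge n\sup_f\Psi_f(1)=n\kappa .$$
So equal spacing is optimal.

**Lemma 5.2.** *For $0<\eta<1$ there are $T$, $C_\eta$ and $f\in C_0^\infty(0,T)$ with the following property. For every $w>0$ there is $\phi_w$ such that $\phi_w-f\in H^2_0((0,w)\times(-T,T))$ and*
$$\Pi_w(\phi_w)\ge\kappa(2w-1)-C\eta(1+w),\qquad\|D^2\phi_w\|^2_{L^2(Y_w)}\le C_\eta w .$$
*Here $C$ is an absolute constant.*

*Proof.* Choose $f$ with $\Psi_f(1)\ge\kappa-\eta^2$. Since $\Psi_f(1\pm\eta)\le\kappa(1\pm\eta)^2$, convexity places all subgradients of $\Psi_f$ at 1 within $2\eta$ of $2\kappa$. Hence $\Psi_f(w)>\kappa(2w-1)-4\eta(1+w)$ for all $w$.

For $w$ below some $w_0>0$, the choice $\phi_w=f$ suffices, since $\Pi_w(f)=O(w)$. For each $w\in[w_0,1/\eta]$, the strict inequality is achieved by some $f+\psi$ with $\psi\in C_0^\infty(Y_w)$. The same $\psi$ works for nearby $w$, so finitely many such functions suffice. For $w>1/\eta$, divide $Y_w$ into $\lceil\eta w\rceil$ equal strips and use the preceding cases in each. □

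Fix a smooth $\chi_0$ with $\chi_0(0)=1$ and $\chi_0=0$ on $(-\infty,-1]$. On $Y_1$ define
$$e^0=E^{-1}\varepsilon\big((\chi_0(y_2)(y_1-\tfrac12),\,0)\big)\ \text{ for }y_2<0,\qquad e^0=0\ \text{ for }y_2>0 .$$

**Lemma 5.3.** *For $\eta>0$ there is a bounded $v\in (H^1(Y_1))^2$ with bounded support such that $v(0,y_2)=v(1,y_2)$ for $y_2>0$ and*
$$\int_{Y_1}W(e^0+\varepsilon(v))\,dy\le(\kappa+\eta)/E .$$

*Proof.* Boundedness can be achieved by truncation, so we ignore it. By the projection theorem, the infimum over $v$ equals $\int_{Y_1}(\sigma:e^0-W^*(\sigma))$ for some $\sigma\in L^2(Y_1)$ orthogonal to all admissible $\varepsilon(v)$.

The periodic extension of $\sigma$ is divergence free in $\mathbb R^2$ and traction free on the cracks. Thus $\sigma=\operatorname{Ai}\phi$, with $\nabla\phi$ constant on each crack. These constants agree, because $D^2\phi$ is square integrable on each infinite strip between cracks. Subtracting a linear function, we make them zero. For the same reason, the constant values of $\phi$ on the cracks agree, and we make them zero too. The affine function $\phi(y_1+1,y_2)-\phi(y)$ then vanishes, so $\phi\in X$.

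Integration by parts in $y_1$ gives
$$E\int_{Y_1}\sigma:e^0=\int_{Y_1\cap\{y_2<0\}}(\chi_0\phi_{,22}+\chi_0'\phi_{,2})\,dy=\int_0^1\phi_{,2}(y_1,0)\,dy_1 .$$
By (5.1), the infimum is $\Pi_1(\phi)/E\le\kappa/E$. □

## 6. CONSTRUCTION OF ALMOST OPTIMAL COMBS

*Proof of Lemma 4.2.* Fix $\eta>0$ and a finite partition of $I$ into intervals $J$. Let $s_J$ be the mean of $s$ on $J$, and let $\rho_J$ be $\eta$ plus the mean of $\rho$. Divide $J$ into $\lceil\rho_J|J|/\delta\rceil$ equal intervals $I_j$, of length $w=w_J$ and with midpoints $c_j$. Let $o_j$ be the oscillation of $u^*[h]$ on $I_j$. Since $u^*[h]\in H^1$,
$$\max_j o_j\to0,\qquad\sum_j|I_j|\,o_j^2=O(\delta^2).\tag{6.1}$$

*The shape.* On $I_j$ put
$$\alpha=\max\{\alpha_j,\ h-M\operatorname{dist}(x_1,\partial I_j)\},\qquad\alpha_j=(1+\vartheta)\min_{I_j}\alpha^* .$$
The integral of $\alpha$ is continuous in $\vartheta$ and equals $(1+\vartheta)G+O(\delta)$. So there is $\vartheta=O(\delta)$ for which $\alpha\in\mathscr U_M$. For large $M$, all $\alpha_j$ are below $h_1$.

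*The displacement.* Let $\chi$ be smooth, with $\chi=0$ on $[0,h_1]$ and $\chi=1$ on $[h_2,h]$. Let $\bar u$ and $r_j$ be the means of $u^*[h]$ and $d'$ on $I_j$, and let $p_j=p(c_j)$. On $I_j\times(0,h)$ define the beam displacement
$$b^j_1=\bar u_1+\frac{\nu p_j}E(x_1-c_j)+r_j\int_{x_2}^h\chi,$$
$$b^j_2=\bar u_2+\frac{p_j}E(h-x_2)+\chi(x_2)\,r_j(x_1-c_j)+(1-\chi(x_2))\,t_j .$$
Choose $t_j$ so that $\alpha_j+b_2^j(x_1,\alpha_j)=\min_{I_j}d^+$. By (3.2), $|t_j|+w|r_j|\le C(o_j+\delta)$. The shear strain of $b^j$ vanishes, so
$$|\varepsilon(b^j)-e^*|\le C(o_j+\delta).\tag{6.2}$$
By (3.8), the mismatch $\psi_j=u^*[h]-b^j(\cdot,h)$ has mean zero and derivative
$$\psi_j'=\big((s+\nu(p-p_j))/E,\ d'-r_j\big).\tag{6.3}$$

Take $v$ from Lemma 5.3, and let $y=\big(\frac12+\frac{x_1-c_j}w,\frac{x_2-h}w\big)$. Let $\zeta_J(x_1)$ vanish at the ends of $J$, be affine on the first and last $I_j$, and equal 1 on the others. For $x_1\in I_j\subset J$ set
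$$u=\zeta_Js_Jw\,v(y)+\begin{cases}u^*,&x_2>h,\\ b^j+\chi_0(y_2)\psi_j,&x_2<h.\end{cases}$$
The traces match on $\Sigma$ and on the vertical lines above it. Below $\Sigma$ the teeth are separated. Hence $u\in V(\alpha)$.

By (6.1) and the boundedness of $v$, the function $z$ of (3.4) tends to zero uniformly. By (3.6), the gap $u_2[\alpha]+\alpha$ is then positive where $\alpha\ge h_1$. Where $\alpha<h_1$, the gap equals
$$\min_{I_j}d^++(1-p_j/E)(\alpha-\alpha_j)\ge0 .$$
So $u\in K(\alpha)$ for large $M$.

*The energy.* On the flat part of each tooth, $k=0$ by (3.2) and the choice of $\alpha_j$ and $t_j$. On its two flanks, $k=\mu(\alpha-\alpha^*)+o(1)$. Together the flanks contribute $\delta^2(B(c_j)+o(1))$. Thus
$$\delta^{-1}\int_Ik\to\sum_J\rho_J\int_JB .$$

Next, $\varepsilon(u)-e^*$ is the sum of $s_J(e^0+\varepsilon(v))(y)$ and a remainder. By (6.1)–(6.3) and Poincaré's inequality on each $I_j$, the squared $L^2$ norm of the remainder is at most
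$$C\delta\eta^{-1}\sum_J\|s-s_J\|^2_{L^2(J)}+o(\delta).$$
Here $C$ does not depend on the partition. We used that the step function with values $r_j$ tends to $d'$ in $L^2$, and that each cut-off $\zeta_J$ contributes $O(\delta^2)$. By Lemma 5.3, the energy of the main term is at most
$$\delta\sum_J\frac{(\kappa+\eta)s_J^2|J|}{E\rho_J}+o(\delta).$$

Now use (3.5), let $M\to\infty$, and then refine the partition. We obtain
$$\limsup_{M\to\infty}\frac{\mathscr E_M-\mathscr E_\infty}\delta\le\Big(1+\frac\eta\kappa\Big)\int_I\frac A{\rho+\eta}+\int_IB(\rho+\eta).$$
Since $A=B\rho^2$, the right side tends to $\mathscr K$ as $\eta\to0$. □

## 7. THE LOWER BOUND FOR ARBITRARY SHAPES

*Proof of Lemma 4.3.* We drop the index $M$. By Lemma 3.3,
$$Q+\int_Ik+\|\alpha-\alpha^*\|_{L^2}^2\le C\delta.\tag{7.1}$$
Each notch has length at least $(h_2-h_1)\delta^2$, and $\alpha-\alpha^*\ge h_1-\max\alpha^*$ on it. So the notches have total length at most $C\delta$, and there are at most $C/\delta$ of them.

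Fix $\eta\in(0,1)$ with $\max\alpha^*+2\eta<h_1$ and $h-\eta>h_2$. Partition $I$ into open intervals $J$, each inside or outside $J_0$, on which $\alpha^*$ and $p$ oscillate by less than $\eta$. Let $s_J$, $B_J$, $e_J^\pm$ and $\beta_J$ be the means on $J$ of $s$, $B$, $e^\pm$ and $\beta\mathbf 1_{J_0}$. Put $A_J=\kappa s_J^2/E$. Finally, fix $r>0$.

Constants $C$ are independent of $\eta$, $r$ and the partition. Constants $C_\eta$ may depend on $\eta$. The symbol $o(\cdot)$ refers to $M\to\infty$ with all three fixed. In Steps 1–4 we work on a single $J$.

*Step 1. Clusters.* Put $t_0=\sup_J\alpha^*+2\eta$, $t_1=h-\eta$ and $R=\{x\in J:\alpha(x)\ge t_0\}$. At points of $J$ within $\eta\delta^2$ of $R$ we have $\alpha-\alpha^*\ge\eta$. By (7.1), a $2\eta\delta^2$-separated subset of $R$ has at most $C_\eta/\delta$ points. So for large $M$, the open $r\delta$-neighbourhood of $R$ has measure at most $C_\eta r$.

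Call a component of this neighbourhood a *cluster* if it contains a point of $J$ where $\alpha\ge t_1$. All but at most two clusters lie in $J$. Let $n$ be the number of those that do. In each of them, $\alpha<t_0$ within distance $r\delta$ of the ends. Each therefore contains a notch, and
$$n\le N_J:=N(\alpha,J).$$

*Step 2. The outer flanks.* Take a cluster in $J$. For $t_0<t<t_1$, let $x(t)$ be its leftmost point with $\alpha(x(t))=t$. Then
$$x(t')-x(t)\ge(t'-t)/M\quad\text{for }t'>t.\tag{7.2}$$
We show that $z$ is small at these points on average.

Put $\theta_0=r\delta/(2h)$. For $\theta\in\{\theta_0,2\theta_0\}$, consider the segment from $(x(t),t)$ to $\Sigma$ in the direction $\xi_\theta=(-\theta,1)$. It lies in $\Omega(\alpha)$, above the cluster, because $\alpha<t$ on the part of the cluster to the left of $x(t)$. Along it, the derivative of $u\cdot\xi_\theta$ with respect to $x_2$ is $\varepsilon(u)\xi_\theta\cdot\xi_\theta$. Also
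$$u_2=2u\cdot\xi_{\theta_0}-u\cdot\xi_{2\theta_0}.$$
Since $p$ and $u^*[h]$ are uniformly continuous, it follows that
$$\begin{aligned}|z(x(t))|\le o(1)+C\sum_\theta\Big(&\big|(u-u^*)[h]\big(x(t)-\theta(h-t)\big)\big|\\&+\int_t^h|\varepsilon(u)-e^*|\big(x(t)-\theta(x_2-t),x_2\big)\,dx_2\Big).\end{aligned}$$
This holds for smooth $u$. Its integral in $t$ extends to $H^1$ by density, in view of (7.2) and the following observation. The map $t\mapsto x(t)+\theta t$ increases at a rate of at least $\theta_0$, so changing variables from $t$ to $x_1$ costs a factor of at most $1/\theta_0$.

Different clusters are disjoint. Summing over them and using (3.7) and (7.1), we get
$$\sum_{\text{clusters}}\int_{t_0}^{t_1}|z(x(t))|\,dt\le C\theta_0^{-1}Q^{1/2}+o(1/\delta)=o(1/\delta).\tag{7.3}$$

The same argument applies to the rightmost points at each level. Let $Z_1$ be the set of all these leftmost and rightmost points. Since $k\ge0$, (7.2) shows that the integral of $k$ over each flank is at least $\delta^2\int k(x(t))\,dt$. There are $2n$ flanks, so (3.6) and (7.3) give
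$$\int_{Z_1}k\ge n\delta^2(B_J-C\eta)-o(\delta).\tag{7.4}$$

*Step 3. The remaining notches.* Let $Q_J^-$ and $Q_J^+$ be the parts of $Q$ coming from $x_1\in J$ with $x_2<h-\sqrt\delta$ and with $|x_2-h|<\sqrt\delta$, respectively. Put
$$Z_2=\{x\in J\setminus Z_1:\ h_1<\alpha(x)<h_2\}.$$
Each level in $(h_1,h_2)$ is attained at least $2N_J$ times in $J$, and exactly $2n$ times in $Z_1$. The area formula gives
$$|Z_2|\ge2(N_J-n)(h_2-h_1)\delta^2 .$$
By (7.1), also $|Z_2|\le C\delta$. Split the integral in (3.4) at the height $h-\sqrt\delta$, and use the embedding of traces in $L^4$. This gives
$$\int_{Z_2}z^2\le CQ_J^-+C\sqrt\delta\,Q+C|Z_2|^{1/2}\|(u-u^*)[h]\|_{L^4}^2=CQ_J^-+o(\delta).$$
On $Z_2$, the sum $k+z^2$ is bounded below by a positive constant, by (3.7). Therefore
$$\int_{Z_2}k+Q_J^-\ge c_0\delta^2(N_J-n)-o(\delta).\tag{7.5}$$
Here $c_0>0$ depends only on the data, $h_1$ and $h_2$. We decrease it so that $c_0\le\frac12\min B$.

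*Step 4. The roots.* Suppose first that $s_J\ne0$. Define $\omega>0$ by
$$A_J\omega^2=\delta^2(B_J-\beta_J),$$
and put $y=(x_1,x_2-h)/\omega$. Remove from $J$ all clusters and the two end intervals of length $\omega$. The removed set has measure at most $C_\eta r+2\omega$. What remains consists of at most $n+1$ intervals, on which $\alpha<h-\eta$.

Define $\phi(y)$ as follows. Over each remaining interval, of length $\omega w$ say, let it be a translate of $\phi_w$ from Lemma 5.2. Over the removed set, let it be $f(y_2)$, cut off smoothly in $y_1$ on the two end intervals. Outside $J$, let it be zero. Then $\phi\in H^2(\mathbb R^2)$, and
$$\begin{gathered}\int\phi_{,2}(y_1,0)\,dy_1-\frac12\int|D^2\phi|^2\ge\frac{(2\kappa-C\eta)|J|-C_\eta r}\omega-(\kappa+C\eta)n-C_\eta,\\ \int|D^2\phi|^2\le C_\eta\Big(\frac{|J|}\omega+1\Big).\end{gathered}\tag{7.6}$$

Let $\sigma$ be the Airy stress, in the variable $x$, of $s_J\omega^2\phi(y)$. It is divergence free in $\mathbb R^2$. For large $M$ it vanishes outside $\Omega(\alpha)$ and for $|x_2-h|>T\omega$. Extending $u$ to $H^1(\mathbb R^2)$, we see that $\int\sigma:\varepsilon(u)=0$. Young's inequality gives
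$$Q_J^+\ge-\int\sigma:e^*-\int W^*(\sigma).$$

In the first integral, replace $e^*$ by the constant $e_J^+$ above $\Sigma$ and by $e_J^-$ below it. Put
$$\Delta_J=\|e^+-e_J^+\|_{L^2(J)}+\|e^--e_J^-\|_{L^2(J)}.$$
By Lemma 3.1(i), (7.6) and $|s_J|\omega\le C\delta$, the error of this replacement is at most
$$C\|\sigma\|_{L^2}(T\omega)^{1/2}(\Delta_J+o(1))\le C_\eta\delta|J|^{1/2}\Delta_J+o(\delta).$$
The integral of $\sigma$ over the plane vanishes. So do the integrals of $\sigma_{12}$ and $\sigma_{22}$ over $\{x_2>h\}$. By (3.8), the replaced term therefore equals
$$-\frac{s_J}E\int_{x_2>h}\sigma_{11}\,dx=\frac{s_J^2\omega^2}E\int\phi_{,2}(y_1,0)\,dy_1 .$$
Combining this with (5.1), (7.6) and the definition of $\omega$, we obtain
$$\begin{aligned}Q_J^+\ge{}&\delta\big((2-C\eta)|J|-C_\eta r\big)\sqrt{A_J(B_J-\beta_J)}\\&-n\delta^2(B_J-\beta_J+C\eta)-C_\eta\delta|J|^{1/2}\Delta_J-o(\delta).\end{aligned}\tag{7.7}$$
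If $s_J=0$, this inequality holds trivially.

*Step 5. Summation.* The left sides of (7.4), (7.5) and (7.7) are disjoint parts of the right side of (3.5). When we add them, the terms $n\delta^2B_J$ cancel. Since $n\le N_J$ and $\beta_J\le c_0$, we have
$$\beta_Jn+c_0(N_J-n)\ge\beta_JN_J .$$
Moreover, $\delta\sum_JN_J\le C$, and only boundedly many notches contain a point of the partition. Summing over $J$, and letting first $M\to\infty$ and then $r\to0$, we get
$$\begin{aligned}\liminf_{M\to\infty}\Big(\frac{D_M}\delta-\beta\delta N(\alpha_M,J_0)\Big)\ge{}&(2-C\eta)\sum_J|J|\sqrt{A_J(B_J-\beta_J)}\\&-C\eta-C_\eta|I|^{1/2}\Big(\sum_J\Delta_J^2\Big)^{1/2}.\end{aligned}$$
As the partition is refined, the means converge in $L^2$ and the last term tends to zero. Letting $\eta\to0$ completes the proof. □

## APPENDIX

The following Wiener–Hopf calculation is a variational form of the one in [10, 16].

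**Lemma A.** *The supremum of $\Psi_f(1)$ over $f\in C_0^\infty(0,\infty)$ is the number $\kappa$ of* (4.1).

*Proof.* The function $m(\xi)=S(|\xi|)/|\xi|$ is even and real analytic, and $0<m\le1$. It satisfies $m=1+O(\xi^4)$ at zero and $m\sim4/|\xi|$ at infinity. For $\operatorname{Im}\zeta<0$ put
$$m_+(\zeta)=\exp\Big(\frac i{2\pi}\int_{\mathbb R}\Big(\frac1{\xi-\zeta}-\frac1\xi\Big)\log m(\xi)\,d\xi\Big).$$
This is a bounded outer function in the lower half-plane, and it continues analytically across $\mathbb R$. We have $|m_+|^2=m$ on $\mathbb R$, $m_+(0)=1$ and $i\,m_+'(0)=2\kappa$.

The function
$$F=m_+\,\xi^2\hat f+i(m_+-1)/\xi$$
lies in the Hardy space $\mathcal H^2$ of the lower half-plane, and $F(0)=2\kappa$. Cauchy's theorem gives $\mathrm{p.v.}\!\int F/\xi\,d\xi=-i\pi F(0)$. Hence, by (5.2),
$$\Psi_f(1)=\frac1{4\pi}\int_{\mathbb R}\Big(\frac1{\xi^2}-\Big|\frac i\xi+F\Big|^2\Big)d\xi=\kappa-\frac1{4\pi}\|F\|^2_{L^2(\mathbb R)} .$$

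The functions $f''$ are dense in $L^2(0,\infty)$, because no nonzero affine function belongs to that space. So the functions $\xi^2\hat f$ are dense in $\mathcal H^2$. By Beurling's theorem [5], multiplication by a bounded outer function has dense range in $\mathcal H^2$. Thus $\|F\|_{L^2}$ can be made arbitrarily small. □
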